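# Smoothed Dual Averaging for Private Decentralized Empirical Risk Minimization: From Ambient to Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $n$ nodes, each holding at least $q$ samples, that minimize a non-smooth empirical risk with a strongly convex regularizer while keeping all messages differentially private. The best general bound on the utility loss is of order $m\log(1/\delta)/(nq^2\epsilon^2)$, where $m$ is the dimension of the model. Under the same assumptions, we replace $m$ by an effective dimension determined by the regularizer and the solution. It is $\mathcal O(m)$ in the worst case, $\mathcal O(j\log(em/j))$ for a $j$-sparse solution, and $\mathcal O(j(m_1+m_2))$ for an $m_1\times m_2$ solution of rank $j$, with $j$ unknown to the nodes. For the elastic net, it grows only logarithmically with $m$ on every dataset. The algorithm smooths the primal step of dual averaging so that the privacy noise is absorbed exactly. A lower bound for interactive protocols shows that, under concentrated privacy, the sparse and low-rank excess risks are optimal up to constants. It also identifies the optimal excess risk for every regularizer, up to a logarithmic rescaling of the noise level.

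*Keywords:* Dual averaging, differential privacy, decentralized optimization, Gaussian complexity, minimax lower bounds.

## 1. INTRODUCTION

Decentralized dual averaging (DDA) lets a network train a common model by exchanging accumulated subgradients (Duchi et al., 2011). It treats the regularizer exactly, which suits models that are meant to be sparse, of low rank, or constrained. The exchanged messages depend on the training data, so they are commonly perturbed to ensure differential privacy (DP).

The known cost of this perturbation does not reflect the structure of the model. For $L$-Lipschitz losses and a $\mu$-strongly convex regularizer, Liu et al. (2022) bounded the mean squared distance of private DDA to the minimizer by $\mathcal O(mL^2\log(1/\delta)/(\mu^2q^2\epsilon^2))$. Lowy and Razaviyayn (2023) gained a factor $n$ in federated learning with an untrusted server, and showed that this is optimal in the worst case, up to logarithms, for a class of protocols. Gao et al. (2024) treated heterogeneous population risks with less communication, and Auddy et al. (2026) gave further federated lower bounds. Liu et al. (2023) reported a gain from node sampling, which requires the set of active nodes to stay hidden. The upper bounds in these works all grow polynomially with $m$.

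Structure has been exploited when a trusted curator is available. Kifer et al. (2012) studied sparse regression. Talwar et al. (2014) obtained bounds in terms of the Gaussian width of the whole feasible set, using either twice differentiable losses or a mirror map whose range enters the bound. A curator can also perturb the exact minimizer and denoise it, but no node of a private network knows that minimizer. Without privacy, multistage methods attain sparse and low-rank rates by using a tailored norm and a bound on the sparsity or rank (Agarwal et al., 2012; Juditsky et al., 2023). They could be run on noisy gradients for those particular structures. This leaves a general question. *For a given regularizer and arbitrary non-smooth losses, which quantity should take the place of $m$?*

We show that the answer is a Gaussian complexity of the regularizer, localized at the solution. With the resulting effective dimension $m_{\rm eff}$, a smoothed version of DDA has utility loss

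$$\mathcal O\left(\frac{(1+m_{\rm eff})L^2\log(1/\delta)}{\mu^2nq^2\epsilon^2}\right).$$

This holds for every regularizer and dataset, without extra logarithms or a tailored mirror map. An optional penalty, which may be non-convex, makes the method adapt to structure that the regularizer does not enforce. We also prove a lower bound for every regularizer. For a quadratic regularizer and an unstructured solution, we recover the known rate, whose factor $m$ is unavoidable.

Several ingredients are borrowed. Gaussian smoothing of a conjugate function underlies follow-the-perturbed-leader (Abernethy et al., 2014). Rakhlin et al. (2012) used perturbations to represent future randomness, and Agarwal and Singh (2017) analyzed privacy noise as a perturbation in online learning. Localized Gaussian and offset complexities come from least-squares theory (Chatterjee, 2014; Liang et al., 2015), and our penalties follow Birgé and Massart (2001). The lower bound builds on the packing arguments of Duchi et al. (2013) and Bun and Steinke (2016).

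Section 2 fixes the model. Section 3 gives the algorithm and the upper and lower bounds, and Section 4 evaluates them on examples. The theorems are proved in the appendices.

## 2. PRELIMINARIES

### 2.1 Basic Setup

The nodes $N=\{1,\dots,n\}$ communicate through a symmetric doubly stochastic matrix $W=(w_{ij})$. Node $i$ holds a dataset $D_i$ of $q_i$ samples, and $q=\min_iq_i$. The problem is

$$\min_{x\in\mathbb R^m}\ F(x):=f(x)+h(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad f_i(x)=\frac1{q_i}\sum_{\xi\in D_i}l_i(x,\xi),\tag{1}$$

and its minimizer is $x^*$.

Throughout, $Z$ is an independent standard Gaussian vector in $\mathbb R^m$, and $h^*$ is the convex conjugate of $h$. The Gaussian width of a set $S$ is $\operatorname{gw}(S)=\mathbb E\sup_{v\in S}\langle Z,v\rangle$. The letters $c,C$ denote positive universal constants whose values may change between statements.

### 2.2 Conventional Private DDA

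Take weights $a(t)$ with partial sums $A(t)$, parameters $\gamma(t)$, and a function $d$. Define

$$X_t(z)\in\operatorname*{argmin}_x\{\langle z,x\rangle+A(t)h(x)+\gamma(t)d(x)\}.\tag{2}$$

In Liu et al. (2022), $d$ is strongly convex. Node $i$ starts from $z_i(1)=0$, evaluates a subgradient $\hat g_i(t)$ at $x_i(t)=X_t(z_i(t))$, and updates

$$z_i(t+1)=\sum_{j=1}^nw_{ij}\big(z_j(t)+a(t)(\hat g_j(t)+\nu_j(t))\big),\tag{3}$$

where the vectors $\nu_j(t)\sim\mathcal N(0,\sigma^2I)$ are independent. The factor $m$ enters their analysis through $\mathbb E\|\nu_j(t)\|^2=m\sigma^2$.

### 2.3 Differential Privacy

*Definition 1.* A protocol runs for finitely many rounds. Each message is computed from the sender's data, the sender's own independent randomness, and earlier messages. The transcript lists all messages and their senders. An estimate is a function of the transcript.

*Definition 2.* Let $P,P'$ be the laws of the transcript on two inputs that differ in one sample. The protocol is $(\epsilon,\delta)$-DP if $P(E)\le e^\epsilon P'(E)+\delta$ for all such pairs and all events $E$. It is $\rho$-zCDP (zero-concentrated DP) if the Rényi divergences satisfy $\mathrm D_\alpha(P\|P')\le\alpha\rho$ for all such pairs and all $\alpha>1$.

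We use four facts from Bun and Steinke (2016):

- Adding $\mathcal N(0,\sigma^2I)$ to a query of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
- The parameters add under adaptive composition.
- Changing $j$ samples multiplies the parameter by at most $j^2$.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

Fix $0<\epsilon\le1$ and $0<\delta\le1/3$, and put

$$\rho=\frac{\epsilon^2}{6\log(1/\delta)},\qquad \tau^2=\frac{L^2\log(1/\delta)}{nq^2\epsilon^2}.\tag{4}$$

With this choice, $\rho$-zCDP implies $(\epsilon,\delta)$-DP.

## 3. PRIVATE SMOOTHED DDA

### 3.1 Private DDA with a Smoothed Primal Step

Let the penalty $d:\mathbb R^m\to[0,\bar d]$ be any bounded, lower semicontinuous, data-independent function. The choice $d=0$ is allowed. For an integer $k\ge1$, set

$$a(t)=\binom{t+k-1}{k},\qquad s(t)^2=\frac{\sigma^2}{n}\sum_{j=t}^\infty\frac{a(j)^2}{A(j)^2},\qquad \gamma(t)=\frac1\mu\sum_{j=1}^ta(j)s(j)^2.\tag{5}$$

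Then $a(t)/A(t)=(k+1)/(t+k)$, and $k=1$ gives $a(t)=t$. We keep (3), fix a measurable selection in (2), and replace the primal step by

$$x_i(t)=\bar X_t(z_i(t)),\qquad \bar X_t(z):=\mathbb E\,X_t\big(z-A(t)s(t)Z\big).\tag{6}$$

The variance $s(t)^2$ equals that of the privacy noise still to be injected into the normalized network average. Each iteration therefore removes exactly as much smoothing as it adds noise.

**Algorithm 1** Private Smoothed DDA

*Input:* $k$, $d$, $\sigma>0$, $T$. Set $z_i(1)=0$. For $t=1,\dots,T$, every node $i$ does the following.

1. Compute $x_i(t)$ by (6).
2. Let $\hat g_i(t)$ be the average of the subgradients of its $q_i$ losses at $x_i(t)$ (*batch version*), or the subgradient of one uniformly drawn loss (*sampled version*).
3. Draw $\nu_i(t)$, send $z_i(t)+a(t)(\hat g_i(t)+\nu_i(t))$ to its neighbors, and apply (3).

*Output:* $\tilde x_i(T)=A(T)^{-1}\sum_{t\le T}a(t)x_i(t)$.

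### 3.2 Privacy Guarantee

*Assumption 1.* Every $l_i(\cdot,\xi)$ is convex and $L$-Lipschitz on $\operatorname{dom}h$.

We extend each loss to $\mathbb R^m$ by $\inf_{v\in\operatorname{dom}h}\{l_i(v,\xi)+L\|x-v\|\}$ and use a fixed measurable choice of its subgradients. These have norm at most $L$. The next result is proved in Appendix A.

*Theorem 1.* (Privacy Guarantee). Let Assumption 1 hold and $\sigma^2=C_0nT\tau^2$.

i) With $C_0=12$, the batch version is $\rho$-zCDP, and hence $(\epsilon,\delta)$-DP.

ii) With $C_0=4900$ and $T\ge\max\{q^2\epsilon,4\log(1/\delta)\}$, the sampled version is $(\epsilon,\delta)$-DP.

Part ii) is a moments-accountant bound in the manner of Abadi et al. (2016). We prove it because the sensitivity $2L/q$ used by Liu et al. (2022) applies to an average of subgradients, but not to a single sampled one.

### 3.3 Privacy-Utility Tradeoff

*Assumption 2.* The second largest singular value $\beta$ of $W$ is less than 1.

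*Assumption 3.* The function $h$ is proper, closed and $\mu$-strongly convex, with $\mu>0$.

Assumptions 1–3 are those of Liu et al. (2022). For $p\in\mathbb R^m$, let

$$B_p(v)=h(v)+h^*(p)-\langle p,v\rangle\ge0.$$

By optimality, there is $p^*\in\partial h(x^*)$ with $-p^*\in\partial f(x^*)$. It satisfies $\|p^*\|\le L$ and

$$\frac\mu2\|v-x^*\|^2\le B_{p^*}(v)\le F(v)-F(x^*).\tag{7}$$

The local Gaussian complexity of the instance is

$$\omega(s)=\mathbb E\sup_v\Big\{s\langle Z,v-x^*\rangle-B_{p^*}(v)-\frac{s^2}{2\mu}d(v)\Big\}.\tag{8}$$

By (7), $\omega(s)\le ms^2/(2\mu)$. The algorithm does not need to know $\omega$.

As in Duchi et al. (2011), we follow the network average $\bar z(t)=n^{-1}\sum_iz_i(t)$. Let $y(t)=\bar X_t(\bar z(t))$ and $\tilde y(t)=A(t)^{-1}\sum_{j\le t}a(j)y(j)$. Both are functions of the transcript. Our main theorem is proved in Appendix B.

*Theorem 2.* (Convergence). Let Assumptions 1–3 hold, and put

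$$K=1+2\sqrt{\bar d},\qquad \eta(t)=\frac{4kK\sqrt{L^2+m\sigma^2}}{\mu(1-\beta)t}.$$

For both versions of Algorithm 1, every $t\ge1$ and every $u\in\operatorname{dom}h$,

$$\begin{aligned}\mathbb EF(\tilde y(t))-F(x^*)\le{}&2\big(F(u)-F(x^*)\big)+5L\eta(t)\\&+\frac1{A(t)}\sum_{j=1}^ta(j)\Big(\frac{2s(j)^2}{\mu}d(u)+\omega(2s(j))\Big).\end{aligned}\tag{9}$$

Moreover, $n^{-1}\sum_i\mathbb E\|\tilde x_i(t)-\tilde y(t)\|^2\le\eta(t)^2$.

We record some estimates for the parameters. Comparison with an integral gives

$$\frac{(k+1)^2\sigma^2}{n(t+k)}\le s(t)^2\le\frac{(k+1)^2\sigma^2}{n(t+k-1)}.\tag{10}$$

Since $a(j)-a(j-1)=ka(j)/(j+k-1)$, summation gives

$$\gamma(t)\le\frac{(k+1)^2\sigma^2a(t)}{\mu nk}\le\frac{2A(t)s(t)^2}{\mu},\qquad \sum_{j\le t}\frac{a(j)^2}{A(j)}\le2a(t)\le\frac{4kA(t)}t.\tag{11}$$

With $\sigma$ as in Theorem 1, $\eta(T)\to0$ as $T\to\infty$. Both $L\eta(T)$ and $\mu\eta(T)^2$ are $\mathcal O(\tau^2/\mu)$ once

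$$T\ge T_0:=\frac{k^2K^2mn}{(1-\beta)^2}\max\Big\{1,\frac{L^2}{\tau^2}\Big\}.$$

*Corollary 1.* (Utility Loss). Let Assumptions 1–3 hold, $k=1$, and $\sigma$ be as in Theorem 1. Define

$$m_{\rm eff}=d(x^*)+\sup_{s\ge\tau}\frac{2\mu\,\omega(s)}{s^2}\in[0,m+\bar d].$$

Then

$$\mathbb EF(\tilde y(T))-F(x^*)\le16C_0\,m_{\rm eff}\frac{\tau^2}\mu+5L\eta(T),\tag{12}$$

and for $T\ge T_0$,

$$\frac1n\sum_{i=1}^n\mathbb E\|\tilde x_i(T)-x^*\|^2=\mathcal O\left(\frac{(1+m_{\rm eff})L^2\log(1/\delta)}{\mu^2nq^2\epsilon^2}\right).\tag{13}$$

**Proof.** Taking $v=x^*$ in (8) shows that $m_{\rm eff}\ge0$. By (10), $2s(j)\ge\tau$ for $j\le T$. With $u=x^*$, the last term of (9) is thus at most $2m_{\rm eff}\gamma(T)/A(T)$. By (11), $\gamma(T)/A(T)\le8C_0\tau^2/\mu$, which gives (12). For (13), use

$$\|\tilde x_i-x^*\|^2\le2\|\tilde x_i-\tilde y\|^2+\frac4\mu\big(F(\tilde y)-F(x^*)\big).\qquad\square$$

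*Remark 1.* The expectation in (6) can be replaced by an average of $J$ fresh draws, without affecting privacy. By the proof of Lemma 1 below, the root mean square error at step $j$ is at most $(\sqrt m+2\sqrt{\bar d})s(j)/(\mu\sqrt J)$. The proof of Theorem 2 uses the query points only through their distance to $y(j)$. By (11), the theorem therefore holds with $\eta(t)$ increased by $\sqrt2(\sqrt m+2\sqrt{\bar d})s(t)/(\mu\sqrt J)$. Polynomially many evaluations of (2) suffice, and for $d=0$ these are ordinary DDA steps.

### 3.4 Lower Bounds

Assume here that $q_i=q$ for all $i$. The next theorem, proved in Appendix C, allows any network and any number of rounds.

*Theorem 3.* (Lower Bound). There is a universal $c>0$ with the following property. Let $h$ satisfy Assumption 3 and let $\|p\|\le L/2$. Suppose that $u_1,\dots,u_M$, with $M\ge2$, have pairwise distances at least $r$, and that

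$$\tau\sqrt{\log M}\le L,\qquad \max_bB_p(u_b)\le c\,r\tau\sqrt{\log M}.$$

Then there are losses satisfying Assumption 1 such that every estimate $\hat x$ from a $\rho$-zCDP protocol has, on some input,

$$\mathbb EF(\hat x)-F(x^*)\ge c\,r\tau\sqrt{\log M}.$$

If $n\ge\log M$ and $\delta\le c\epsilon/n^2$, the same statement holds for all $(\epsilon,\delta)$-DP protocols, with $\tau$ replaced throughout by $\tau_0=L/(\sqrt nq\epsilon)$.

For $d=0$, the complexity (8) equals $\omega_{p^*}(s)$, where

$$\omega_p(s)=\mathbb Eh^*(p+sZ)-h^*(p).$$

Let $\mathcal R(h)$ be the minimax excess risk of $\rho$-zCDP protocols for the regularizer $h$, under the least favorable losses satisfying Assumption 1.

*Corollary 2.* (Every Regularizer). Let Assumptions 2 and 3 hold. Then

$$\mathcal R(h)\le\sup_{\|p\|\le L}\omega_p\big(C\tau\log(em)\big)+\frac{C\tau^2}\mu.$$

If $\tau^2m\log(em)\le cL^2$, then also

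$$\mathcal R(h)\ge\frac12\sup_{\|p\|\le L/2}\omega_p\Big(\frac{c\tau}{\log(em)}\Big)-\frac{\tau^2}\mu.$$

**Proof.** *Upper bound.* Run the batch version with $d=0$, $k=\lceil2\log_2(2m)\rceil$ and $T\ge T_0$, so that $T\ge2k$. Take $u=x^*$ in (9) and split the sum at $t_0=\lfloor T/4\rfloor$.

For $j>t_0$, (10) gives $2s(j)\le Ck\tau$. The function $\omega_{p^*}$ is convex and even, hence non-decreasing on $[0,\infty)$. These terms contribute at most $\omega_{p^*}(Ck\tau)$.

Next, $a(t_0)/a(T)=\prod_{j=0}^{k-1}(t_0+j)/(T+j)\le2^{-k}$. By (11), the terms with $j\le t_0$ contribute at most

$$\frac{2m\gamma(t_0)}{A(T)}\le2C_0m\frac{(k+1)^3}{k2^k}\frac{\tau^2}\mu=\mathcal O(\tau^2/\mu).$$

*Lower bound.* Fix $\|p\|\le L/2$. Put $x_0=\nabla h^*(p)$ and $s=c'\tau/\log(em)$, with $c'\le1/3$ to be chosen. We may assume $\omega_p(s)\ge16s^2/\mu$, since otherwise the claimed bound for this $p$ is negative. Let

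$$Y=\sup_v\{s\langle Z,v-x_0\rangle-B_p(v)\},\qquad \Delta=\omega_p(s)/2,\qquad S=\{v:B_p(v)\le\Delta\}.$$

As a function of $Z$, the variable $Y$ is non-negative and has an $(s^2/\mu)$-Lipschitz gradient. Hence $\|\nabla Y\|^2\le2s^2Y/\mu$. Its mean is $\omega_p(s)$, so the Gaussian Poincaré inequality gives $\operatorname{Var}Y\le2s^2\omega_p(s)/\mu$. By Chebyshev's inequality, $\Pr[Y>\Delta]\ge1/2$.

Suppose that $s\langle Z,v-x_0\rangle\le\Delta$ on $S$. For $v\in\operatorname{dom}h\setminus S$, convexity places $x_0+\Delta(v-x_0)/B_p(v)$ in $S$, so $s\langle Z,v-x_0\rangle\le B_p(v)$. It follows that $Y\le\Delta$. Thus the non-negative variable $\sup_{v\in S}s\langle Z,v-x_0\rangle$ exceeds $\Delta$ with probability at least $1/2$, and $s\operatorname{gw}(S)\ge\Delta/2$.

By the reverse Sudakov inequality (Vershynin, 2018, Theorem 8.1.13), a bounded set $S\subset\mathbb R^m$ of positive width contains, for some $r>0$, an $r$-separated subset of size $M\ge2$ with

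$$r\sqrt{\log M}\ge\frac{\operatorname{gw}(S)}{C\log(em)}.$$

Therefore $r\tau\sqrt{\log M}\ge\Delta/(2Cc')$. For small $c'$, the second condition of Theorem 3 holds and its conclusion is at least $\Delta$.

For the first condition, use $\operatorname{diam}S\le\sqrt{2\pi}\operatorname{gw}(S)$ and the volume bound $M\le(1+2\operatorname{diam}S/r)^m$. They give

$$\log M\le m\log\big(1+C\log(em)\sqrt{\log M}\big).$$

Hence $\log M\le Cm\log(em)$, and the hypothesis yields $\tau\sqrt{\log M}\le L$. $\square$

*Remark 2.* The two bounds differ by logarithms in the noise level, a factor 2 in the range of $p$, and the one-dimensional term $\tau^2/\mu$. We do not close these gaps in general. For protocols that are only $(\epsilon,\delta)$-DP, the same proof gives the lower bound with $\tau_0$ when $n\ge Cm\log(em)$ and $\delta\le c\epsilon/n^2$.

## 4. EXAMPLES

This section evaluates the bounds analytically.

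### 4.1 Effective Dimensions

Let $\varphi(j)=j\log(em/j)$, with $\varphi(0)=0$. This function increases on $[0,m]$.

*Corollary 3.* The following hold for every regularizer and dataset satisfying Assumptions 1 and 3. In each case $\bar d\le16m$, so (13) is never worse in order than the bound with $m$.

i) (Constraints). Let $d=0$, and let $\Pi$ be the projection onto the tangent cone of $\operatorname{dom}h$ at $x^*$. Then

$$m_{\rm eff}\le\min\{\mathbb E\|\Pi Z\|^2,\ 2\mu\operatorname{gw}(\operatorname{dom}h)/\tau\}.$$

ii) (Sparsity). For $d(v)=8\varphi(\|v\|_0)$, we have $m_{\rm eff}\le9\varphi(\|x^*\|_0)+3$.

iii) (Rank). For $m_1\times m_2$ matrices and $d(v)=8(m_1+m_2)\operatorname{rank}v$, we have $m_{\rm eff}\le14(m_1+m_2)\operatorname{rank}x^*+2$.

iv) (Arbitrary models). Let $\Theta$ be closed, with $d=0$ on $\Theta$ and $d=2m$ elsewhere. If $x^*\in\Theta$, then

$$m_{\rm eff}\le\frac12+\mathbb E\sup_{v\in\Theta\setminus\{x^*\}}\Big\langle Z,\frac{v-x^*}{\|v-x^*\|}\Big\rangle_+^2,$$

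where an empty supremum is zero. For finite $\Theta$, this is at most $4\log|\Theta|+2$.

**Proof.** Write $v'=\mu(v-x^*)/s$. By (7),

$$\frac{2\mu\,\omega(s)}{s^2}\le\mathbb E\sup_{v\in\operatorname{dom}h}\{2\langle Z,v'\rangle-\|v'\|^2-d(v)\}.\tag{14}$$

i) The supremum over $v'$ in the tangent cone is $\|\Pi Z\|^2$. Also, (8) gives $\omega(s)\le s\operatorname{gw}(\operatorname{dom}h)$.

ii) If $v$ and $x^*$ have supports $S$ and $S^*$, then $2\langle Z,v'\rangle-\|v'\|^2\le\|Z_{S^*}\|^2+\|Z_S\|^2$. The first term has mean $|S^*|\le\varphi(|S^*|)$. Since $\binom mj\le e^{\varphi(j)}$ and $\mathbb Ee^{\|Z_S\|^2/4}=2^{|S|/2}$,

$$\mathbb E\max_S\{\|Z_S\|^2-8\varphi(|S|)\}\le4\log\sum_{j\ge0}(\sqrt2/e)^j\le3.$$

iii) Put $\bar m=m_1+m_2$. Here $2\langle Z,v'\rangle-\|v'\|^2\le(\operatorname{rank}v+\operatorname{rank}x^*)\|Z\|_{\rm op}^2$. The bound $\Pr[\|Z\|_{\rm op}>\sqrt{m_1}+\sqrt{m_2}+b]\le e^{-b^2/2}$ (Davidson and Szarek, 2001) gives $\Pr[\|Z\|_{\rm op}^2>4\bar m+4b]\le e^{-b}$ for $b\ge0$. Hence

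$$\mathbb E\|Z\|_{\rm op}^2\le6\bar m,\qquad \bar m\,\mathbb E(\|Z\|_{\rm op}^2-8\bar m)_+\le4\bar me^{-\bar m}\le2.$$

So (14) is at most $6\bar m\operatorname{rank}x^*+2$.

iv) On $\Theta$, use $2\langle Z,v'\rangle-\|v'\|^2\le\langle Z,v'/\|v'\|\rangle_+^2$. The complement contributes at most $\mathbb E(\|Z\|^2-2m)_+\le\operatorname{Var}(\|Z\|^2)/(4m)=1/2$. For finite $\Theta$, the exponential-moment argument in ii) bounds the expected supremum by $4\log(\sqrt2|\Theta|)$. $\square$

### 4.2 Consequences

*Elastic net.* Let $h(x)=\lambda\|x\|_1+\frac\mu2\|x\|^2$. The entries of $p^*$ have magnitude at least $\lambda$ on the support of $x^*$, so $\|x^*\|_0\le L^2/\lambda^2$. By ii), on every dataset the factor $m$ in the utility loss is replaced by

$$\mathcal O\big(1+(L/\lambda)^2\log(em)\big).$$

This covers non-smooth losses such as the hinge loss and requires no condition on the design.

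*Optimality of ii) and iii).* Take $h=\frac\mu2\|\cdot\|^2$ and $p=0$. The Varshamov–Gilbert construction gives unit vectors with constant separation that are $j$-sparse with $\log M\asymp\varphi(j)$, or of rank at most $j$ with $\log M\asymp j(m_1+m_2)$. Scale them by a small multiple of $\tau\sqrt{\log M}/\mu$. Whenever $\tau^2\log M\le L^2$, Theorem 3 gives excess risk $\Omega(\tau^2\log M/\mu)$.

The minimizers of the hard instances (C.1) are multiples of the $u_b$, so they have the required sparsity or rank. The batch version is therefore minimax optimal on both classes, up to constants, among $\rho$-zCDP protocols.

*Computation.* With a quadratic or elastic net regularizer, step (2) in case ii) reduces to sorting coordinates. With a quadratic regularizer, case iii) needs one singular value decomposition. For an arbitrary set $\Theta$, step (2) may be intractable.

## REFERENCES

Abadi, M., Chu, A., Goodfellow, I., McMahan, H.B., Mironov, I., Talwar, K., and Zhang, L. (2016). Deep learning with differential privacy. *ACM CCS*.

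Abernethy, J., Lee, C., Sinha, A., and Tewari, A. (2014). Online linear optimization via smoothing. *COLT*.

Agarwal, A., Negahban, S., and Wainwright, M.J. (2012). Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. *NeurIPS*.

Agarwal, N. and Singh, K. (2017). The price of differential privacy for online learning. *ICML*.

Auddy, A., Peng, X., and Paul, S. (2026). Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *Journal of the European Mathematical Society*, 3.

Bun, M. and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Annals of Statistics*, 42.

Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.

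Duchi, J.C., Agarwal, A., and Wainwright, M.J. (2011). Dual averaging for distributed optimization: Convergence analysis and network scaling. *IEEE Transactions on Automatic Control*, 57(3).

Duchi, J.C., Jordan, M.I., and Wainwright, M.J. (2013). Local privacy and statistical minimax rates. *FOCS*.

Gao, C., Lowy, A., Zhou, X., and Wright, S.J. (2024). Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses. arXiv:2407.09690.

Juditsky, A., Kulunchakov, A., and Tsyntseus, H. (2023). Sparse recovery by reduced variance stochastic approximation. *Information and Inference*, 12.

Kifer, D., Smith, A., and Thakurta, A. (2012). Private convex empirical risk minimization and high-dimensional regression. *COLT*.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.

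Liu, C., Johansson, K.H., and Shi, Y. (2022). Private stochastic dual averaging for decentralized empirical risk minimization. *IFAC-PapersOnLine*, 55(13), 43–48.

Liu, C., Johansson, K.H., and Shi, Y. (2023). Distributed empirical risk minimization with differential privacy. arXiv:2302.10520.

Lowy, A. and Razaviyayn, M. (2023). Private federated learning without a trusted server: Optimal algorithms for convex losses. *ICLR*. arXiv:2106.09779.

Rakhlin, A., Shamir, O., and Sridharan, K. (2012). Relax and randomize: From value to algorithms. *NeurIPS*.

Talwar, K., Thakurta, A., and Zhang, L. (2014). Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A. PROOF OF THEOREM 1

The transcript is a function of the releases $\hat g_j(t)+\nu_j(t)$. Given all earlier releases, the query points are fixed. A change in $D_i$ then affects only the release of node $i$.

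i) This release has sensitivity at most $2L/q$. Composition gives the zCDP parameter $2TL^2/(q^2\sigma^2)=\rho$.

ii) Put $\ell=\log(1/\delta)$, $\alpha=1+\lceil4\ell/\epsilon\rceil\le6\ell/\epsilon$, $b=2L/\sigma$ and $\kappa=2e\alpha b/q$. The hypotheses give $\alpha b^2\le1$ and $\kappa^2\le\ell/T\le1/4$.

The two conditional densities of the release are $P=q_i^{-1}\sum_r\phi_r$ and $P'=P+(\phi_1'-\phi_1)/q_i$. All components are Gaussian with covariance $\sigma^2I$ and means of norm at most $L$.

Under $\phi_r$, each of the ratios $\phi_1/\phi_r$ and $\phi_1'/\phi_r$ has the law of $e^{b'Z_1-b'^2/2}$ for some $0\le b'\le b$. For $2\le j\le\alpha$, Gaussian hypercontractivity gives

$$\|e^{b'Z_1-b'^2/2}-1\|_{L^j}\le(e^{(j-1)b^2}-1)^{1/2}\le b\sqrt{2j}.$$

Let $V=(\phi_1'-\phi_1)/P$, so that $\mathbb E_PV=0$. By convexity, $P^{1-j}\le q_i^{-1}\sum_r\phi_r^{1-j}$, and hence $\mathbb E_P|V|^j\le(b\sqrt{8j})^j$. Using $\binom\alpha j\le(e\alpha/j)^j$,

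$$\mathbb E_P(P'/P)^\alpha=\mathbb E_P(1+V/q_i)^\alpha\le1+\sum_{j\ge2}\kappa^j\le e^{2\ell/T}.$$

Over $T$ steps this moment is at most $e^{2\ell}$. By Markov's inequality, under the second input the log-likelihood ratio exceeds $\epsilon$ with probability at most $e^{2\ell-(\alpha-1)\epsilon}\le\delta$. The two inputs are interchangeable, so the algorithm is $(\epsilon,\delta)$-DP. $\square$

## Appendix B. PROOF OF THEOREM 2

We first prove three lemmas.

*Lemma 1.* The map $\bar X_t$ is $K/(\mu A(t))$-Lipschitz.

**Proof.** The objective in (2) is lower semicontinuous and coercive, so a minimizer exists. Let $X_t^0$ be the minimizer when $d=0$. This map is $1/(\mu A(t))$-Lipschitz. Strong convexity gives

$$\frac{\mu A(t)}2\|X_t(z)-X_t^0(z)\|^2\le\gamma(t)\bar d.$$

By (11), $\|X_t-X_t^0\|\le2s(t)\sqrt{\bar d}/\mu$ everywhere. The densities of $\mathcal N(z,b^2I)$ and $\mathcal N(z',b^2I)$ are within $\|z-z'\|/b$ in $L^1$. Smoothing $X_t-X_t^0$ with $b=A(t)s(t)$ therefore gives a map with Lipschitz constant $2\sqrt{\bar d}/(\mu A(t))$. Smoothing does not increase the constant of $X_t^0$. $\square$

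*Lemma 2.* With $G=\sqrt{L^2+m\sigma^2}$,

$$e(t):=\Big(\frac1n\sum_i\mathbb E\|x_i(t)-y(t)\|^2\Big)^{1/2}\le\frac{KG\,a(t)}{\mu(1-\beta)A(t)}.$$

**Proof.** Unrolling (3) gives

$$z_i(t)-\bar z(t)=\sum_{j<t}a(j)\sum_{r=1}^n\Big((W^{t-j})_{ir}-\frac1n\Big)(\hat g_r(j)+\nu_r(j)).$$

The matrix in this sum has operator norm at most $\beta^{t-j}$. Also, $a(j)\le a(t)$ and $\mathbb E\|\hat g_r(j)+\nu_r(j)\|^2\le G^2$. Minkowski's inequality and Lemma 1 give the claim. $\square$

Let $\bar g(t)$ and $\bar\nu(t)$ be the network averages of the subgradients and the noise. For $t\ge1$, define

$$\Psi_t(z,s)=\mathbb E_Z\max_x\{\langle A(t)sZ-z,x\rangle-A(t)h(x)-\gamma(t)d(x)\}.$$

Set $V_t=\mathbb E\Psi_t(\bar z(t+1),s(t+1))$ and $V_0=\Psi_0(0,\cdot)=0$. The maximum grows at most quadratically in $(z,Z)$ and the maximizer at most linearly, so all expectations below are finite.

*Lemma 3.* For $t\ge1$,

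$$\begin{aligned}V_t-V_{t-1}\le{}&a(t)\,\mathbb E\Big[-\langle\bar g(t),y(t)\rangle-h(y(t))+\tfrac12\big(F(y(t))-F(x^*)\big)\Big]\\&+\frac{a(t)}2\omega(2s(t))+\frac{KL^2a(t)^2}{2\mu A(t)}.\end{aligned}$$

**Proof.** Write $a,A,s,z,y,\bar g$ for $a(t),A(t),s(t),\bar z(t),y(t),\bar g(t)$. Since $W$ is doubly stochastic, $\bar z(t+1)=z+a\bar g+a\bar\nu(t)$.

*The noise.* The vector $\bar\nu(t)\sim\mathcal N(0,\sigma^2I/n)$ is independent of $(z,\bar g)$. By (5), $A^2s(t+1)^2+a^2\sigma^2/n=A^2s^2$. Adding the two independent Gaussian vectors gives the identity

$$\mathbb E_{\bar\nu(t)}\Psi_t(\bar z(t+1),s(t+1))=\Psi_t(z+a\bar g,s).\tag{B.1}$$

*The subgradient.* The function $\Psi_t(\cdot,s)$ is convex, and $-\bar X_t$ is a continuous selection of its subgradients. It is therefore the gradient. By Lemma 1 and $\|\bar g\|\le L$,

$$\Psi_t(z+a\bar g,s)\le\Psi_t(z,s)-a\langle\bar g,y\rangle+\frac{KL^2a^2}{2\mu A}.\tag{B.2}$$

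*The regularizer.* Let $U=X_t(z-AsZ)$, so that $\mathbb E_ZU=y$. This point attains the maximum in $\Psi_t(z,s)$ and is a candidate in $\Psi_{t-1}(z,s)$. Since $\gamma(t)-\gamma(t-1)=as^2/\mu$,

$$\Psi_t(z,s)\le\Psi_{t-1}(z,s)+a\,\mathbb E_Z\Big[s\langle Z,U\rangle-h(U)-\frac{s^2}\mu d(U)\Big].\tag{B.3}$$

For $t=1$, this holds with equality because $z=0$.

Write $B=B_{p^*}$. The function $h-B$ is affine on $\operatorname{dom}h$, and $\mathbb E_ZB(U)\ge B(y)$. Hence

$$\mathbb E_Zh(U)=h(y)-B(y)+\mathbb E_ZB(U)\ge h(y)-\tfrac12B(y)+\tfrac12\mathbb E_ZB(U).$$

As $\mathbb E\langle Z,x^*\rangle=0$, the expectation in (B.3) is at most

$$-h(y)+\tfrac12B(y)+\tfrac12\mathbb E_Z\Big[2s\langle Z,U-x^*\rangle-B(U)-\frac{(2s)^2}{2\mu}d(U)\Big].$$

The last expectation is at most $\omega(2s)$ by (8), and $B(y)\le F(y)-F(x^*)$ by (7). Combining (B.1)–(B.3) proves the lemma. $\square$

We now prove Theorem 2. Choosing $x=u$ in $\Psi_t$, and using that the noise is centered, gives

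$$V_t\ge-\sum_{j\le t}a(j)\mathbb E\langle\bar g(j),u\rangle-A(t)h(u)-\gamma(t)d(u).\tag{B.4}$$

Given the past, $\hat g_i(j)$ has a mean $g_i\in\partial f_i(x_i(j))$ with $\|g_i\|\le L$. Convexity and Lipschitz continuity give

$$\langle g_i,y(j)-u\rangle\ge f_i(y(j))-f_i(u)-2L\|x_i(j)-y(j)\|.$$

Averaging over the nodes,

$$\mathbb E\langle\bar g(j),y(j)-u\rangle\ge\mathbb Ef(y(j))-f(u)-2Le(j).\tag{B.5}$$

Sum Lemma 3 over $j\le t$, and apply (B.4) and (B.5):

$$\begin{aligned}\frac12\sum_{j\le t}a(j)\mathbb E[F(y(j))-F(x^*)]\le{}&A(t)\big(F(u)-F(x^*)\big)+\gamma(t)d(u)\\&+\sum_{j\le t}a(j)\Big(\frac{\omega(2s(j))}2+\frac{KL^2a(j)}{2\mu A(j)}+2Le(j)\Big).\end{aligned}$$

By Lemma 2 and (11),

$$\frac1{A(t)}\sum_{j\le t}a(j)e(j)\le\eta(t),\qquad \frac1{A(t)}\sum_{j\le t}\frac{KL^2a(j)^2}{\mu A(j)}\le L\eta(t).\tag{B.6}$$

Multiplying the preceding inequality by $2/A(t)$ and using convexity of $F$ gives (9). The first bound in (B.6) and Minkowski's inequality give the bound on $\tilde x_i(t)-\tilde y(t)$. $\square$

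## Appendix C. PROOF OF THEOREM 3

**Instances.** Samples take values in $\{0,1,\dots,M\}$. The losses are

$$l_i(x,0)=-\langle p,x\rangle,\qquad l_i(x,b)=-\langle p,x\rangle+\frac L2\|x-u_b\|\quad(b\ge1).$$

They satisfy Assumption 1. Under hypothesis $b\ge1$, each node is independently *active* with probability $\theta$. An active node has its first $q'$ samples equal to $b$. All other samples are 0. If $n'$ nodes are active, then

$$F(x)=\frac{Lq'n'}{2nq}\|x-u_b\|+B_p(x)-h^*(p).\tag{C.1}$$

Let $c_1\le1/2$ be a small universal constant, and put $\kappa=c_1q\tau\sqrt{\log M}/L\le q$. In the $(\epsilon,\delta)$ case, read $\tau_0$ for $\tau$.

- For zCDP, take $q'=\max\{1,\lfloor\kappa\rfloor\}$ and $\theta=\min\{1,\kappa\}$.
- For $(\epsilon,\delta)$-DP, take $q'=\min\{q,\lfloor1/\epsilon\rfloor\}$ and $\theta=\kappa/q'$. Here $\theta\le1$, because $n\ge\log M$ gives $\kappa\le1/(2\epsilon)$.

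In both cases $\kappa/2\le q'\theta\le\kappa$.

**Factorization.** Let $P_b$ be the law of the transcript under hypothesis $b$, and $P_0$ its law when all samples are 0. For fixed $b$, let $Q_i$ and $Q_i'$ be the laws obtained by forcing node $i$ to be inactive and active, respectively. Thus $P_b=(1-\theta)Q_i+\theta Q_i'$. The pair $Q_i,Q_i'$ obeys the privacy bounds for a change of $q'$ samples, since mixing over the other nodes' data preserves those bounds.

Given earlier messages, the law of a node's next message depends only on its own data. Only finitely many inputs occur, so the transcript has a density of the form $\prod_i\phi_i(\cdot\mid D_i)$ with respect to a common measure. Let $R_i=\phi_i(\cdot\mid\text{active})/\phi_i(\cdot\mid\text{inactive})$. Then $R_i$ is the likelihood ratio of $Q_i'$ to $Q_i$, and the log-likelihood ratio of $P_b$ to $P_0$ is

$$\Lambda=\sum_i\log\big(1+\theta(R_i-1)\big).\tag{C.2}$$

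**Information bound under zCDP.** By (C.2), $\mathrm{KL}(P_b\|P_0)=\sum_i\mathrm{KL}(P_b\|Q_i)$. If $\theta=1$, each term is at most $\rho q'^2$. Otherwise $q'=1$, and each term is at most

$$\chi^2(P_b\|Q_i)\le\theta^2(e^{2\rho}-1)\le3\rho\theta^2.$$

Hence $\mathrm{KL}(P_b\|P_0)\le3n\rho\kappa^2=(c_1^2/2)\log M$. In this case, set $\tilde P_b=P_b$.

**Information bound under $(\epsilon,\delta)$-DP.** Put $\epsilon'=q'\epsilon\le1$ and $\zeta=12\delta/\epsilon\le12c/n^2$. By group privacy, $Q_i$ and $Q_i'$ satisfy the DP inequalities with parameters $(\epsilon',3q'\delta)$.

For $E=\{R_i>e^{2\epsilon'}\}$, this gives $Q_i'(E)\le e^{-\epsilon'}Q_i'(E)+3q'\delta$. Thus $Q_i(E)\le Q_i'(E)\le\zeta/2$. By symmetry, the event $H_i=\{|\log R_i|\le2\epsilon'\}$ has probability at least $1-\zeta$ under $Q_i$, $Q_i'$ and $P_b$.

Let $Y_i=\theta(R_i-1)\mathbf 1_{H_i}$. Then $|Y_i|\le7\theta\epsilon'\le7$, and

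$$\mathbb E_{P_b}Y_i=\theta\big(Q_i'(H_i)-Q_i(H_i)\big)+\mathbb E_{Q_i}Y_i^2\le\zeta+49\theta^2\epsilon'^2.$$

Put $H=\bigcap_iH_i$, so that $P_b(H^c)\le n\zeta$. On $H$ we have $\Lambda\le\sum_iY_i$. Since $n\theta^2\epsilon'^2=c_1^2\log M$,

$$\mathbb E_{P_b}[\Lambda\mathbf 1_H]\le49c_1^2\log M+8n^2\zeta.$$

Set $\tilde P_b=P_b(\cdot\mid H)$. Its divergence from $P_0$ is $\mathbb E_{P_b}[\Lambda\mathbf 1_H]/P_b(H)-\log P_b(H)$.

In both cases, for small enough $c_1$ and $c$, every $b$ satisfies

$$\mathrm{KL}(\tilde P_b\|P_0)\le\frac{\log M}{20},\qquad \mathrm{TV}(\tilde P_b,P_b)\le\frac1{12}.\tag{C.3}$$

**From testing to excess risk.** Let $E_b=\{\|\hat x-u_b\|\ge r/2\}$. The complements of these events are disjoint. Suppose that $\tilde P_b(E_b)<1/3$ for all $b$. By data processing and convexity, the average divergence in (C.3) would then be at least that between Bernoulli laws with means $2/3$ and $1/M$. This exceeds $0.08\log M$ for every $M\ge2$, a contradiction. So some $b$ has $P_b(E_b)\ge1/4$.

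For this $b$, every node satisfies $Q_i'(E_b)\ge1/24$. This is immediate when $\theta=1$. In the remaining zCDP case, $q'=1$ and Cauchy–Schwarz gives $P_b(E_b)^2\le e^{2\rho}Q_i'(E_b)$. In the $(\epsilon,\delta)$ case, $P_b(E_b)\le e\,Q_i'(E_b)+3c$.

Consequently, $\mathbb E[n'\mathbf 1_{E_b}]=\theta\sum_iQ_i'(E_b)\ge n\theta/24$. By (C.1) and $B_p\ge0$,

$$\mathbb E[F(\hat x)-F(x^*)]\ge\mathbb E[F(\hat x)-F(u_b)]\ge\frac{Lq'\theta r}{96q}-B_p(u_b)\ge\Big(\frac{c_1}{192}-c\Big)r\tau\sqrt{\log M}.$$

Take $c\le c_1/384$. The expectation averages over finitely many inputs, so the bound holds for at least one of them. $\square$
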